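# Limits of dimension reduction for generalized likelihood ratio tests: Exact minimax power for checking a nonlinear link

Claude

*Autonomous unpublished manuscript*

**Abstract:** After bias-correction and dimension reduction, the nonparametric generalized likelihood ratio test behaves, for a fixed number $p$ of covariates, as if $p$ were one. We determine how far any test can carry this property when $p$ grows. The covariates are standard Gaussian, $2\le p\le n^{1-\epsilon}$, and the null model has an unknown unit index and a known smooth link $g$ with positive mean slope. The alternatives add to $g$ a compactly supported departure with $s\ge2$ derivatives and no linear trend. The errors are light-tailed, may depend on the index, and have conditional variance at most $\sigma^2$. We find the exact asymptotic minimax power. It is that of a one-dimensional problem in which the departure is blurred by a Gaussian density with variance $\sigma^2p/\{nEg'(Z)^2\}$, where $Z\sim N(0,1)$. Consequently, the one-dimensional power is attainable if and only if $p=o(n^{(4s-3)/(4s+1)})$. A bias-corrected test with a deconvolution kernel attains the bound and keeps the Wilks phenomenon. With exactly Gaussian errors, the same power formula holds for $p\le n^{1-1/(2s)}$.

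## 1 Introduction

Inference in a parametric regression depends on its link function, so the link should be checked against nonparametric alternatives. Consider the single-index model
$$Y=g(\beta^\top X)+\varepsilon, \tag{1.1}$$
where $X\in\mathbb R^p$, $g$ is known and $E(\varepsilon|X)=0$. Local smoothing tests, such as that of Zheng (1996) and the nonparametric generalized likelihood ratio (NGLR) test of Fan, Zhang and Zhang (2001), detect departures of size $n^{-1/2}h^{-p/4}$ with bandwidth $h$. Building on Guo, Wang and Zhu (2016), Niu, Guo and Zhu (2015) smooth along estimated indices and remove the bias of NGLR by a leave-one-out device. For fixed $p$ they obtain the one-dimensional rate $n^{-1/2}h^{-1/4}$.

This raises two questions. How much power can further enhancements add? And for how many covariates can any test behave as a one-dimensional test does? We study both for the alternatives most favourable to dimension reduction, which keep the index of the null model:
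$$Y=g(\beta^\top X)+\Delta(\beta^\top X)+\varepsilon. \tag{1.2}$$

Earlier work falls into three groups. In fixed dimension, minimax rates for specification tests were studied by Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002). Exact minimax power is due to Ermakov (1990) in white noise and to Ingster and Sapatinas (2009) in random-design regression with a simple null hypothesis. Ingster, Sapatinas and Suslina (2012) treat inverse problems. No unknown index appears in these exact results.

The second group constructs tests for diverging $p$. Tan and Zhu (2017) allow $p^5/n\to0$; see also Tan and Zhu (2019), Hu, Li and Xia (2026) and, under sparsity, Janková et al. (2020). These papers analyse particular tests. To our knowledge they do not determine the best possible power against (1.2).

The third group concerns estimation with $p$ proportional to $n$. Bellec (2022) and Sawaya, Uematsu and Imaizumi (2024) show that an adjusted fitted index behaves like the true index plus Gaussian noise. The latter authors estimate the link with the deconvolution kernel of Stefanski and Carroll (1990). Our test borrows both ideas.

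Our main result is that this noise cannot be avoided by any test, and we find its exact cost. For standard Gaussian covariates, a unit index and a smooth link, the relevant noise variance is
$$\tau=\frac{\sigma^2p}{nJ_2},\qquad J_2=Eg'(Z)^2,\quad Z\sim N(0,1). \tag{1.3}$$
Under Conditions (C1)–(C3) in the Appendix, which allow $p\le n^{1-\epsilon}$, the minimax power over the Sobolev class of Section 2 is $\Phi(u_n-z_\alpha)+o(1)$ with an explicit $u_n$. For twice differentiable departures, the one-dimensional power is lost once $p$ is of order $n^{5/9}$.

The difficulty in the lower bound is that $g$ is nonlinear. The posterior of $\beta$ is not Gaussian, and the dimensions of interest exceed $\sqrt n$. We use two posterior draws and remove one observation, devices familiar from statistical physics (see Barbier et al., 2019). The main step is a bound for a single observation that holds whatever the posterior given the other observations may be. It can be iterated $n$ times without losing the constant.

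Section 2 constructs the test and Section 3 states the results. The conditions and all proofs are in the Appendix.

## 2 Construction of the test statistic

Let $(x_i,y_i)$, $i\le n$, be i.i.d. from (1.2), with $X\sim N(0,I_p)$, $\|\beta\|=1$ and $Z=\beta^\top X$. Write $\phi$, $\Phi$ and $z_\alpha$ for the standard normal density, distribution function and upper $\alpha$ quantile. Put $\|f\|_\phi^2=Ef(Z)^2$ and $J_1=Eg'(Z)$. The Lebesgue $L^2$ norm is $\|\cdot\|_2$, and $\hat f(\omega)=\int f(z)e^{-i\omega z}dz$.

Fix an integer $s\ge2$, a number $L>0$ and a compact interval $\Omega$ of length $|\Omega|>0$. Let $\mathcal F(\rho)$ consist of the functions $\Delta\in H^s(\mathbb R)$ that vanish outside $\Omega$ and satisfy
$$\|\Delta^{(s)}\|_\phi\le L,\qquad E\{Z\Delta(Z)\}=0,\qquad \|\Delta\|_\phi\ge\rho .$$
We test
$$H_0:\Delta=0\qquad\text{against}\qquad H_1(\rho):\Delta\in\mathcal F(\rho).$$
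Under both hypotheses, $\beta$ ranges over the unit sphere and the error law over the class (C3).

### 2.1 Bias-corrected index and residuals

Set aside $\lceil n(p/n)^{1/4}\rceil$ observations. Let $\bar\beta$ be the sum of their $y_ix_i$, normalized to length one. All further sums run over the remaining $n_1$ observations. With $V_i=\bar\beta^\top x_i$ and $q_i=g'(V_i)\{y_i-g(V_i)\}$, define
$$\hat\beta=\bar\beta+\frac{(I_p-\bar\beta\bar\beta^\top)\sum_iq_ix_i}{n_1J_2},\qquad 
\hat z_i=\frac1{\|\hat\beta\|}\Big(\hat\beta^\top x_i-\frac{p\,q_i}{n_1J_2}\Big).$$
The subtraction removes the effect of observation $i$ on its own index.

The residuals also need a correction. For $G\sim N(0,1)$, let $\mathcal T_\gamma f(z)=Ef(\gamma z+\sqrt{1-\gamma^2}\,G)$. Let $\hat\gamma$ be the point of $[1/2,1]$ nearest to $(n_1J_1)^{-1}\sum_iy_i\hat z_i$, and put
$$\hat e_i=y_i-\mathcal T_{\hat\gamma}g(\hat z_i).$$

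### 2.2 Choice of kernel and bandwidth

Let $k(x)=(1-x^{2s})_+$. For an inverse bandwidth $N>0$, put $\Lambda=\tau N^2$ and
$$I_0=\int k(x)e^{2\Lambda x^2}dx,\quad I_1=\int x^{2s}k(x)e^{2\Lambda x^2}dx,\quad I_2=\int k(x)^2e^{2\Lambda x^2}dx=I_0-I_1 .$$
The ratio $I_1/I_0$ increases with $\Lambda$, so exactly one $N$ solves
$$\rho^2=L^2N^{-2s}I_0/I_1. \tag{2.1}$$
For this $N$, define
$$a(\omega)=k(\omega/N)e^{\tau\omega^2},\qquad K(z)=\frac1{2\pi}\int a(\omega)e^{i\omega z}d\omega,\qquad 
u_n=\frac{n\rho^2}{\sigma^2I_0}\sqrt{\frac{\pi I_2}{N|\Omega|}}. \tag{2.2}$$

These choices solve an extremal problem of the Ermakov type:
$$u_n^2=\frac{\pi n^2}{\sigma^4|\Omega|}\min\Big\{\int v^2e^{-2\tau\omega^2}d\omega:\ v\ge0,\ \int v\ge\rho^2,\ \int\omega^{2s}v\le L^2\Big\}. \tag{2.3}$$
Indeed, every feasible $v$ has $\int k(\omega/N)v\ge\rho^2-L^2N^{-2s}=\rho^2I_2/I_0$. The Cauchy–Schwarz inequality gives (2.3), with equality at
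$$v(\omega)=\frac{\rho^2}{NI_0}k(\omega/N)e^{2\tau\omega^2}. \tag{2.4}$$
Scaling $v$ shows that $u_n/\rho^2$ is nondecreasing in $\rho$. Hence $u_n$ increases continuously and strictly from $0$ to $\infty$ with $\rho$.

### 2.3 The standardized statistic

Fix a smooth, compactly supported $w$ with $0\le w\le1$ and $w=1$ on a neighbourhood of $\Omega$. With $\bar w=w/\sqrt\phi$, define
$$\hat H_{ij}=\hat e_i\hat e_j\bar w(\hat z_i)\bar w(\hat z_j)K(\hat z_i-\hat z_j),\qquad 
D_n=\frac{\sum_{i\ne j}\hat H_{ij}}{\big(2\sum_{i\ne j}\hat H_{ij}^2\big)^{1/2}} .$$
We reject when $D_n>z_\alpha$. The omitted diagonal, the inverse density weight and the standardization follow the bias-corrected NGLR of Niu, Guo and Zhu (2015).

## 3 Theoretical results

Throughout, $p$ and $\rho$ may depend on $n$, while $g,s,L,\sigma,\Omega$ and $\alpha\in(0,1)$ are fixed.

### 3.1 Null distribution

**THEOREM 1.** *Assume (C1)–(C3), and let $u_n$ be bounded away from $0$ and $\infty$. Then $D_n\Rightarrow N(0,1)$ uniformly over $H_0$.*

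The limit is free of the index, the error law and the variance function, so the Wilks phenomenon holds.

### 3.2 Power of the test

**THEOREM 2.** *Under the assumptions of Theorem 1, with $c_w=(|\Omega|/\int w^4)^{1/2}$,*
$$\inf_{H_1(\rho)}P(D_n>z_\alpha)\ge\Phi(c_wu_n-z_\alpha)-o(1).$$

The window $w$ can be chosen so that $c_w$ is arbitrarily close to one.

### 3.3 A bound for all tests

Define the minimax power
$$\Pi_n(\rho)=\sup\Big\{\inf_{H_1(\rho)}E\varphi:\ \varphi\text{ is a test with }\sup_{H_0}E\varphi\le\alpha\Big\},$$
where an infimum over the empty set is one.

**THEOREM 3.** *(i) Under (C1)–(C3), for every positive sequence $\rho$,*
$$\Pi_n(\rho)=\Phi(u_n-z_\alpha)+o(1).$$
*(ii) If also $p\le n^{1-1/(2s)}$, the same formula holds when the errors under both hypotheses are known to be $N(0,\sigma^2)$ and independent of $X$.*

For fixed $u>0$, let $\rho_n^*$ be the radius at which $u_n=u$. This is the separation needed for power $\Phi(u-z_\alpha)$. Put
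$$p_*=n^{\frac{4s-3}{4s+1}},\qquad 
\rho_n^{(1)}=\Big\{\frac{(4s+1)^{1+1/(2s)}}{\pi(2s+1)}\cdot\frac{u^2\sigma^4|\Omega|L^{1/s}}{n^2}\Big\}^{\frac s{4s+1}} .$$
Here $\rho_n^{(1)}$ is the classical sharp radius for one covariate; compare Ingster and Sapatinas (2009, Section 6.1). Its order is $n^{-1/2}h^{-1/4}$ with $h=n^{-2/(4s+1)}$.

**COROLLARY 1.** *Assume (C1)–(C3).*

*(i) If $p/p_*\to0$, then $\rho_n^*/\rho_n^{(1)}\to1$.*

*(ii) If $p/p_*$ has a limit in $(0,\infty)$, then $\rho_n^*/\rho_n^{(1)}$ has a limit in $(1,\infty)$.*

*(iii) If $p/p_*\to\infty$, then $\rho_n^*/\rho_n^{(1)}\to\infty$ and*
$$\rho_n^*\sim L\Big\{\frac{4\sigma^2p}{(4s+1)\,nJ_2\log(p/p_*)}\Big\}^{s/2}.$$

For $s=2$, the critical dimension is $n^{5/9}$, and Theorem 3(ii) covers $p\le n^{3/4}$.

**REMARK 1.** The bound on power uses only that the test has asymptotic level $\alpha$, uniformly in $\beta$, for the given link and Gaussian errors. It therefore also applies when the link has unknown parameters or the alternative is enlarged to multi-index models. No choice of kernel, bandwidth, bias-correction, resampling scheme or dimension reduction method escapes it. It does not conflict with results for fixed $p$.

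**REMARK 2.** Our test uses the design law and $g,s,L,\sigma,\Omega,\rho$. We do not treat adaptation to these quantities. Nor do we claim optimality for exactly Gaussian errors when $p>n^{1-1/(2s)}$.

## Appendix. Proofs of the theorems

We use the following conditions.

- **(C1)** $X\sim N(0,I_p)$, $\|\beta\|=1$, and $2\le p\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.
- **(C2)** The link $g$ is infinitely differentiable, each derivative of order at least one is bounded, $gg''$ is bounded, and $J_1>0$.
- **(C3)** Given $Z$, the error is independent of $X$. For a fixed $M\ge3$,
$$E(\varepsilon|Z)=0,\qquad \sigma^2/M\le E(\varepsilon^2|Z)\le\sigma^2,\qquad E(e^{|\varepsilon|/\sigma}|Z)\le M.$$

**REMARK 3.** Condition (C2) covers linear, logistic, probit and softplus mean functions. Condition (C3) includes $N(0,\sigma^2)$ errors.

By rescaling $Y$, take $\sigma=1$. The positive constants $c,C$ depend only on fixed quantities, and $n$ is large. Uniform statements are proved along arbitrary sequences of models. For $\Delta\in\mathcal F(\rho)$, the Poincaré and interpolation inequalities give
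$$\|\Delta\|_\phi+\|\Delta'\|_\infty\le C,\quad \|\Delta^{(j)}\|_\phi\le C\|\Delta\|_\phi^{1-j/s}\ \ (j\le s),\quad \|\Delta\|_\infty\le C\|\Delta\|_\phi^{1-1/(2s)}. \tag{A.1}$$
In the lemmas, $u_n$ is bounded away from $0$ and $\infty$.

**LEMMA 1.** *We have $n^c\le N\le Cn^{2/9}$, $\Lambda\le C\log n$, $\rho\asymp N^{-s}$, $I_2/I_0\ge c/\log n$, and*
$$\|a\|_\infty+\|a'\|_2\le n^{-c}\|a\|_2,\qquad \|v\|_\infty\le C\rho^2N^{-1}\log^2n .$$

*Proof of Lemma 1.* Expanding the integrals near $|x|=1$ gives
$$I_0\asymp I_1\asymp e^{2\Lambda}(1+\Lambda)^{-2},\qquad I_2\asymp e^{2\Lambda}(1+\Lambda)^{-3}.$$
Thus $\rho\asymp N^{-s}$ and
$$u_n^2\asymp n^2N^{-4s-1}(1+\Lambda)e^{-2\Lambda}. \tag{A.2}$$
Hence $N\le Cn^{2/(4s+1)}$, and this is the order of $N$ if $\Lambda\le1$. Otherwise $N\ge\tau^{-1/2}\ge n^c$. Now (A.2) gives $\Lambda\le C\log n$. The rest follows from (2.4), $\|a\|_2^2=NI_2$, $\|a\|_\infty\le e^\Lambda$ and $\|a'\|_\infty\le C(1+\Lambda)e^\Lambda/N$. $\Box$

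### A.1 Analysis of the test

Put $\kappa=p/n$. Since $E(YX)=J_1\beta$, we have $\|\bar\beta-\beta\|^2=O_p(\kappa^{3/4})$. We condition on the observations set aside, and may assume that $\bar\beta^\top\beta=\sqrt{1-t}$ with $t\le\kappa^{2/3}$. Then $Z_i=\sqrt{1-t}\,V_i+\sqrt t\,U_i$, where $U_i$ is the coordinate of $x_i$ along a unit vector orthogonal to $\bar\beta$.

**LEMMA 2.** *On an enlarged probability space, there are i.i.d. standard normal $G_i$, independent of all $(V_j,U_j,y_j)$, such that*
$$\hat z_i=\zeta_i+\lambda_1V_i+\lambda_2U_i+\lambda_3G_i+\lambda_4q_i,\qquad \hat\gamma=\gamma+\lambda_5 .$$
*Here $\zeta_i\sim N(0,1)$ is a fixed linear combination of $V_i,U_i,G_i$. Each $\lambda_j$ is $O_p(n^{-1/2})$, and $\lambda_4=O_p(\sqrt p/n)$. The correlation $\gamma=E(\zeta_iZ_i)$ is positive and satisfies*
$$\gamma^{-2}-1\le\tau(1+C\kappa^{1/4})+C\kappa^{2/3}\|\Delta\|_\phi^2. \tag{A.3}$$

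*Proof of Lemma 2.* The other $p-2$ coordinates form a standard Gaussian matrix $\mathbf X$, independent of the vectors $V,U,y$ and hence of $q$. Splitting its columns along $q$ and $q^\perp$ gives
$$\mathbf X\mathbf X^\top q=\chi^2q+\chi\|q\|\Big(G-\frac{q^\top G}{\|q\|^2}q\Big),\qquad \chi^2=\frac{\|\mathbf X^\top q\|^2}{\|q\|^2}\sim\chi^2_{p-2}.$$
Therefore $\|\hat\beta\|\hat z_i=V_i+\hat b_1U_i+\hat b_2G_i+\hat b_3q_i$ and $\|\hat\beta\|^2=1+\hat b_1^2+\hat b_2^2$, where
$$\hat b_1=\frac{U^\top q}{n_1J_2},\qquad \hat b_2=\frac{\chi\|q\|}{n_1J_2},\qquad \hat b_3=\frac{\chi^2-p-\chi q^\top G/\|q\|}{n_1J_2}=O_p(\sqrt p/n).$$
Up to $O_p(n^{-1/2})$, the first two equal $b_1=E(U_iq_i)/J_2$ and $b_2=(pEq_i^2/n_1)^{1/2}/J_2$. Take
$$\zeta_i=(V_i+b_1U_i+b_2G_i)/(1+b_1^2+b_2^2)^{1/2}.$$

Gaussian integration by parts gives
$$b_1=\sqrt t\,E[g'(V_i)(g'+\Delta')(Z_i)]/J_2=\sqrt t\,\{1+O(\sqrt t+\|\Delta\|_\phi)\}.$$
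Also $Eq_i^2\le J_2+C(t+\|\Delta\|_\phi^2)$. Substituting these bounds into
$$\gamma^{-2}-1=\frac{b_2^2+(b_1\sqrt{1-t}-\sqrt t)^2}{(\sqrt{1-t}+b_1\sqrt t)^2}$$
proves (A.3). Finally, $E(y_i\zeta_i)=\gamma J_1$, which gives the claim for $\hat\gamma$. $\Box$

Let $e_i=y_i-\mathcal T_\gamma g(\zeta_i)$, so that $E(e_i|\zeta_i)=\mathcal T_\gamma\Delta(\zeta_i)$. Define $H_{ij}$ like $\hat H_{ij}$, with $(e_i,\zeta_i)$ in place of $(\hat e_i,\hat z_i)$. Put $m_n=n_1EH_{12}$.

**LEMMA 3.** *Under $H_0$, $m_n=0$. Under $H_1(\rho)$, $m_n\ge(1-o(1))\,n\|\Delta\|_\phi^2I_2/I_0$.*

*Proof of Lemma 3.* We have $EH_{12}=(2\pi)^{-1}\int a|\mu|^2$, where $\mu$ is the Fourier transform of $w\sqrt\phi\,\mathcal T_\gamma\Delta$. This proves the first claim.

Wherever $w\ne1$, (A.3) gives $|\mathcal T_\gamma\Delta|\le Ce^{-n^c}$. We may therefore replace $w$ by one. Put $\nu=(1-\gamma^2)/(1+\gamma^2)$. Completing the square in the Gaussian integral yields
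$$\mu(\omega)=\sqrt{1+\nu}\,e^{-\nu\omega^2}\hat f(\sqrt{1-\nu^2}\,\omega),\qquad f(z)=\Delta(z)\sqrt{\phi(z)}\,e^{-\nu z^2/4}.$$
Let $b=(2\nu-\tau)_+$. Since $a(\omega)e^{-2\nu\omega^2}\ge1-(\omega/N)^{2s}-b\omega^2$, Plancherel's identity gives
$$EH_{12}\ge(1-n^{-c})\|\Delta\|_\phi^2-(1+n^{-c})N^{-2s}\|f^{(s)}\|_2^2-Cb\|f'\|_2^2 .$$

By (A.1), $\|f^{(s)}\|_2^2\le L^2+C\|\Delta\|_\phi^{1/s}$. Moreover, $N^{-2s}\|\Delta\|_\phi^{1/s}\le C\rho^{1/s}\|\Delta\|_\phi^2$. As $2\nu\le\gamma^{-2}-1$, (A.1), (A.3) and Lemma 1 give
$$b\|f'\|_2^2\le C(\kappa^{1/4}\tau\rho^{-2/s}+\kappa^{2/3})\|\Delta\|_\phi^2\le n^{-c}\|\Delta\|_\phi^2 .$$
By (2.1), $L^2N^{-2s}\le\|\Delta\|_\phi^2I_1/I_0$. Hence $EH_{12}\ge(I_2/I_0-n^{-c})\|\Delta\|_\phi^2$, and Lemma 1 finishes the proof. $\Box$

*Proof of Theorems 1 and 2.*

**Step 1: the statistic with independent observations.** Let $\sigma_e^2(z)=E(e_i^2|\zeta_i=z)$. It lies between $1/M$ and $1+C\|\Delta\|_\infty^2+o(1)$. Lemma 1 gives $\int z^2K(z)^2dz=o(\|K\|_2^2)$. Therefore
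$$c\|a\|_2^2\le EH_{12}^2\le\sup\sigma_e^4\cdot\frac{NI_2}{2\pi}\int w^4,\qquad EH_{12}^4\le C\|K\|_\infty^2\|K\|_2^2\le CN\|a\|_2^4. \tag{A.4}$$

By Plancherel's identity, $H$ defines a positive semidefinite operator of norm at most $C\|a\|_\infty$ on the square-integrable functions of one observation. The linear part of the Hoeffding decomposition of $T=n_1^{-1}\sum_{i\ne j}H_{ij}$ thus has variance at most $C\|a\|_\infty m_n$. The degenerate part $H^\circ$ differs from $H$ by an operator of rank at most two and norm $O(\|a\|_\infty)$. Hence $E(H_{12}^\circ)^2\sim EH_{12}^2$ and
$$\operatorname{tr}\{(H^\circ)^4\}+n^{-1}E(H_{12}^\circ)^4=o\big(\{E(H_{12}^\circ)^2\}^2\big).$$
Theorem 1 of Hall (1984) states that, under this condition, the standardized degenerate U-statistic converges to $N(0,1)$. Consequently,
$$\frac T{(2EH_{12}^2)^{1/2}}=\mathcal N_n+(1+o_p(1))\frac{m_n}{(2EH_{12}^2)^{1/2}},\qquad \mathcal N_n\Rightarrow N(0,1). \tag{A.5}$$
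By (A.4) and Chebyshev's inequality, $n_1^{-2}\sum_{i\ne j}H_{ij}^2=(1+o_p(1))EH_{12}^2$.

**Step 2: the effect of $\lambda$.** Define $\hat T$ from $\hat H$ as $T$ is defined from $H$. Then
$$\hat T=\frac1{2\pi}\int a|S_\lambda|^2-\frac{K(0)}{n_1}\sum_i\hat e_i^2\bar w(\hat z_i)^2,\qquad S_\lambda(\omega)=\frac1{\sqrt{n_1}}\sum_i\hat e_i\bar w(\hat z_i)e^{-i\omega\hat z_i}.$$
Setting $\lambda=0$ gives $T$. It changes the second term by $O_p(\sqrt{N/n}\,\|a\|_2)$.

The function $\mathcal T_\gamma g(z)$ is smooth on $[1/2,1]\times\mathbb R$, because $\gamma\partial_\gamma\mathcal T_\gamma g=(z\partial_z-\partial_z^2)\mathcal T_\gamma g$. A derivative of order $j$ in $\lambda$ of a summand of $S_\lambda$ is therefore $e^{-i\omega\hat z_i}$ times a polynomial in $\omega$ of degree at most $j$. Its coefficients are dominated by variables with bounded moments of all orders.

Expand $S_\lambda$ to second order about $\lambda=0$. In $L^2[-N,N]$:

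- The remainder has norm $O_p(N^{7/2}/n)$.
- Replacing the first and second derivatives by their means costs $O_p(N^{3/2}/\sqrt n)$.
- The means of the second derivatives contribute $O_p(N^2/\sqrt n)$, by Plancherel's identity.

All three are $o_p(1)$, since $N\le Cn^{2/9}$.

It remains to bound the means of the first derivatives. Let $A$ be one of $V_i,U_i,G_i$. The function $E(Ae_i|\zeta_i=z)$ and its derivative are bounded on the support of $w$, because $(A,Z_i,\zeta_i)$ is Gaussian and $g+\Delta$ is Lipschitz. Integration by parts removes the factor $\omega$, so $\lambda_1,\lambda_2,\lambda_3$ contribute $O_p(1)$. So does $\lambda_5$, which produces no such factor. The contribution of $\lambda_4$ is $O_p(N\sqrt\kappa)=O_p(\sqrt{\log n})$. Thus
$$S_\lambda=S_0+\sum_{j=1}^5O_p(1)f_j+o_p(1)\quad\text{in }L^2[-N,N],$$
with nonrandom $f_j$ satisfying $\|f_j\|_2^2\le C\log n$.

Separating the mean of $S_0$ from its fluctuation gives
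$$E\|aS_0\|_2^2\le C(\|a\|_2^2+\|a\|_\infty m_n),\qquad E\Big|\int a\bar f_jS_0\Big|^2\le C(\|a\|_\infty^2+\|a\|_\infty m_n)\log n .$$
By Lemma 1, it follows that $\hat T-T=o_p(\|a\|_2+m_n)$.

For the denominator, use $\|K\|_\infty+\|K'\|_\infty\le CN^{3/2}\|a\|_2$. This gives
$$n_1^{-2}\sum_{i\ne j}(\hat H_{ij}-H_{ij})^2=O_p(N^3/n)\|a\|_2^2=o_p(\|a\|_2^2).$$
Hence $D_n$ also has the representation (A.5).

**Step 3: conclusion.** Under $H_0$, $m_n=0$, which proves Theorem 1. Under $H_1(\rho)$, Lemma 3 and (A.4) give
$$\frac{m_n}{(2EH_{12}^2)^{1/2}}\ge(1-o(1))\,c_wu_n\frac{\|\Delta\|_\phi^2}{\rho^2\sup\sigma_e^2}.$$
Along subsequences with $\|\Delta\|_\phi/\rho\to\infty$, the right side diverges. Along those where this ratio is bounded, (A.1) gives $\sup\sigma_e^2\le1+o(1)$. This proves Theorem 2. $\Box$

### A.2 The bound for all tests

Passing to a subsequence, assume that $u_n\to u\in(0,\infty)$ and that either **(a)** $\Lambda\to0$ or **(b)** $\Lambda\ge c$. In case (b), $p\ge cnN^{-2}$, so
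$$p\ge cn^{5/9},\qquad n\rho^2\le Cp/N^2. \tag{A.6}$$
Put $\eta=(\log n)^{-2}$ and $r=\sqrt\tau\log n\le n^{-c}$.

**The prior for $\beta$.** Write $\beta=b(\vartheta)=(\sqrt{1-\|\vartheta\|^2},\vartheta^\top)^\top$. In case (a), take $\vartheta=0$. In case (b), draw $\vartheta$ from $N(0,r^2I_{p-1}/p)$ conditioned on $\|\vartheta\|\le3r$.

**The prior for $\Delta$.** Fix a smooth $w_0$ supported in $\Omega$ with $\int w_0^2=1$, and put $\bar w_0=w_0/\sqrt\phi$. Let $\xi$ be a centred stationary Gaussian process, independent of $\beta$, with covariance $\int e^{i\omega z}v_*(\omega)d\omega$, where
$$v_*(\omega)=(1+\eta)^2v((1+\eta)\omega)\,1\{|\omega|\ge\sqrt N\}.$$
Fix a smooth $f_0$ supported in $\Omega$ with $E\{Zf_0(Z)\}=1$, and set
$$\Delta=\bar w_0\xi-f_0\int z\,\bar w_0(z)\xi(z)\phi(z)\,dz .$$
Choose a fixed $j_0$ with $N^{-j_0}\le n^{-5}$. The stationary $j_0$-fold antiderivative $\xi^{(-j_0)}$ has variance at most $Cn^{-5}$. Let $\mathcal A$ be the event that
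$$\|\xi^{(-j_0)}\|_{L^2(\Omega)}\le n^{-2},\qquad \int\xi^4\phi\le1,\qquad \Delta\in\mathcal F(\rho),\qquad \|\Delta\|_\phi\le2\rho .$$

We claim that $P(\mathcal A)\to1$. The first two requirements follow from Markov's inequality. By integration by parts, the first makes the coefficient of $f_0$ of order $n^{-2}$.

By Lemma 1, $\int w_0^2\xi^2$ has mean $(1+\eta+o(\eta))\rho^2$ and variance at most $C\int v_*^2\le C\rho^4N^{-1}\log^2n$. Similarly, $\int w_0^2(\xi^{(s)})^2$ has mean at most $(1+\eta)^{1-2s}L^2$ and variance at most $CN^{-1}\log^2n$. The other terms of Leibniz's formula for $\Delta^{(s)}$ have norm $O_p(1/N)$. This proves the claim. Our prior is the law of $\Delta$ given $\mathcal A$.

**The error laws.** Under $H_0$, take standard normal errors. Let $\psi$ be the identity clipped at $\pm\log n$ and rescaled so that $E\{G\psi(G)\}=1$. Under the alternative, give $Y-g(Z)$ the conditional density
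$$\phi(e)\{1+\Delta(Z)\psi(e)\}. \tag{A.7}$$
By (A.1), $\|\Delta\|_\infty\le n^{-c}$, so this is a density. Its mean is $\Delta(Z)$, its variance is $1-\Delta(Z)^2$, and (C3) holds.

Let $P_0$ and $P_1$ be the resulting mixture laws of the data. Draw the data from $P_0$. Then draw $\beta,\tilde\beta$ independently from the posterior under $P_0$. Draw $\Delta,\tilde\Delta$ independently from their prior, independently of everything else. Put
$$\ell_i=1+\Delta(\beta^\top x_i)\psi(y_i-g(\beta^\top x_i)),$$
and define $\tilde\ell_i$ in the same way from $\tilde\beta,\tilde\Delta$. The likelihood ratio $\mathcal L=dP_1/dP_0$ is the conditional mean of $\prod_{i\le n}\ell_i$ given the data. Thus, for any event $\mathcal G$ determined by the data,
$$E_0(\mathcal L^21_{\mathcal G})=E\Big(1_{\mathcal G}\prod_{i\le n}\ell_i\tilde\ell_i\Big). \tag{A.8}$$

The next lemma shows that the two draws are far apart.

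**LEMMA 4.** *In case (b), there is an event $\mathcal G$, determined by the data, such that $P_1(\mathcal G)\to1$ and*
$$P\big(\mathcal G,\ \|\beta-\tilde\beta\|^2<2\tau(1-4\eta)\big)\le Ce^{-cp\eta^2}.$$

*Proof of Lemma 4.* Put $Q_i(z)=\{y_i-g(z)\}^2/2$. Let $\mathcal G$ be the event that the Hessian of $\vartheta\mapsto\sum_iQ_i(b(\vartheta)^\top x_i)$ is at most $(1+\eta)nJ_2I_{p-1}$ throughout $\|\vartheta\|\le3r$.

Fix an alternative $(\beta,\Delta)$ drawn from the priors. The following hold with probability tending to one, the last two by the Gaussian tail bound for operator norms and a union bound:

- $\max_i(|y_i|+|Z_i|)\le C\log n$.
- The design matrix has squared operator norm at most $Cn$.
- For every $j$, each submatrix with $j$ rows has squared norm at most $C(p+j\log n)$.

By (C2), we then have
$$\|Q_i''\|_\infty\le C\log n,\qquad |Q_i''(z)-Q_i''(Z_i)|\le C\min(1,|z-Z_i|)\log n.$$

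The second derivative in a unit direction is
$$\sum_iQ_i''(b^\top x_i)(\dot b^\top x_i)^2+\sum_iQ_i'(b^\top x_i)\,\ddot b^\top x_i .$$
Here $\dot b$ is within $Cr$ of a unit vector $\mathbf e\perp\beta$, and $\ddot b$ is a bounded multiple of the first coordinate vector. Comparison with $\sum_iQ_i'(Z_i)x_{i1}$ shows that the second sum is uniformly $O_p(\sqrt n+n\rho+nr\log n)$.

At most $Cnr^{4/3}$ indices have $|b^\top x_i-Z_i|>r^{1/3}$. So the first sum differs from $\sum_iQ_i''(Z_i)(\mathbf e^\top x_i)^2$ by at most
$$C(nr^{1/3}+p+nr^{4/3}\log n)\log n .$$
The weights $Q_i''(Z_i)$ are independent of the components of the $x_i$ orthogonal to $\beta$. Bernstein's inequality and a $1/4$-net of the sphere give, uniformly in $\mathbf e$,
$$\sum_iQ_i''(Z_i)(\mathbf e^\top x_i)^2=nJ_2+O_p(n\rho+\sqrt{np}\log n).$$
All these errors are $o_p(n\eta)$. Hence $P_1(\mathcal G)\to1$.

The prior precision is $p/r^2=\eta nJ_2$. Thus on $\mathcal G$ the log posterior density becomes convex after adding $\lambda_*\|\vartheta\|^2/2$, where $\lambda_*=(1+2\eta)nJ_2$. Each posterior draw has the prior as its marginal law. The midpoint of $\vartheta,\tilde\vartheta$ therefore has norm at most $2r$, except with probability $Ce^{-cp}$.

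Condition on data in $\mathcal G$ and on such a midpoint. On the ball of radius $2r$, the density of $\vartheta-\tilde\vartheta$ is the $N(0,2I_{p-1}/\lambda_*)$ density times an even log-convex function. Such a function is nondecreasing along rays from the origin. The conditional probability that $\|\vartheta-\tilde\vartheta\|^2<2\tau(1-4\eta)$ is therefore at most
$$\frac{P\{\chi^2_{p-1}<p(1-2\eta)\}}{P\{\chi^2_{p-1}\le2p/\eta\}}\le Ce^{-cp\eta^2}.$$
Since $\|\beta-\tilde\beta\|\ge\|\vartheta-\tilde\vartheta\|$, the lemma follows. $\Box$

Now fix $\beta,\tilde\beta$ and write
$$\beta=\mathbf m\cos\theta+\mathbf d\sin\theta,\qquad \tilde\beta=\mathbf m\cos\theta-\mathbf d\sin\theta,$$
where $\mathbf m,\mathbf d$ are orthonormal and $0\le\theta\le Cr$. Let $h_j$ be the orthonormal Hermite polynomials. Define the following bilinear forms in $(\xi,\tilde\xi)$:
$$B_k(f)=n\iint f(m)\,\xi(m\cos\theta+d\sin\theta)\,\tilde\xi(m\cos\theta-d\sin\theta)\,h_k(d)\phi(d)\,\mathrm dd\,\mathrm dm .$$
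Choose a fixed $k_0$ with $r^{k_0}\le n^{-2}$.

**LEMMA 5.** *Fix an integer $l\ge0$. For every $i$ and all values of the other observations,*
$$E\big(\ell_i\tilde\ell_i\,\big|\,\beta,\tilde\beta,\xi,\tilde\xi,(x_j,y_j)_{j\ne i}\big)\le1+\frac{B_0(w_0^2)+\mathcal R}n+\frac C{n^2},$$
*where*
$$\mathcal R=C_lr\sum_{k<k_0}\sum_{j\ge0}(1+j)^{-l-2}|B_k(h_j\phi)| .$$
*The right side does not depend on the data.*

*Proof of Lemma 5.* For observation $i$, put $m=\mathbf m^\top x$, $d=\mathbf d^\top x$ and $e=y-g(m)$. For a unit vector $b$, define
$$\delta_b=g(b^\top x)-g(m),\qquad \mathcal E_b=\exp(e\delta_b-\delta_b^2/2).$$
The joint density of the data and the two draws contains the likelihoods at $\beta$ and $\tilde\beta$, divided by the marginal likelihood. Hence the conditional law of $(x,e)$ has density $W/EW$ with respect to $N(0,I_{p+1})$, where
$$W=\frac{\mathcal E_\beta\,\mathcal E_{\tilde\beta}}{\int\mathcal E_b\,\pi(db)}$$
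and $\pi$ is the posterior given the other observations. We use only that $\pi$ is a probability measure on unit vectors with $\|b-\mathbf m\|\le Cr$. In the rest of this proof, expectations and $L^q$ norms refer to $N(0,I_{p+1})$.

Call a function $F(x,e)$ *small* if, for all fixed $j,k\ge0$ and $q<\infty$, and all large $n$,
$$\|\partial_m^j\partial_d^kF\|_{L^q}\le C_{jkq}\,r^{\max(k,1)},$$
uniformly in $\beta,\tilde\beta$ and $\pi$. Sums, products and averages of small functions are small.

The function $\delta_b$ is small. Indeed, $|\partial_m^j\delta_b|\le C\{r+|(b-\mathbf m)^\top x|\}$, and for $k\ge1$,
$$\partial_m^j\partial_d^k\delta_b=(b^\top\mathbf m)^j(b^\top\mathbf d)^kg^{(j+k)}(b^\top x)=O(r^k).$$
For each fixed real $q$, $E\mathcal E_b^q=E\exp\{(q^2-q)\delta_b^2/2\}\le C$. The chain rule and Hölder's inequality then show that $\mathcal E_b-1$ is small. By Jensen's inequality, $(\int\mathcal E_b\,d\pi)^{-1}\le\int\mathcal E_b^{-1}d\pi$ has bounded moments of all orders. It follows that $W-1$ is small, and so is $W/EW-1$.

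Since $e-\delta_\beta$ and $e-\delta_{\tilde\beta}$ are sub-Gaussian, we may replace $\psi$ by the identity at a cost of $O(n^{-2})$. At the same cost, we replace $\Delta,\tilde\Delta$ by $\bar w_0\xi,\bar w_0\tilde\xi$.

The term of $\ell_i\tilde\ell_i$ that involves only $\xi$ then has mean $\int\xi f$, where
$$f(z)=\bar w_0(z)\phi(z)\,E\{(e-\delta_\beta)W\,|\,\beta^\top x=z\}/EW.$$
This function is supported in $\Omega$, and $\|f^{(j_0)}\|_2\le C$. Integrating by parts $j_0$ times shows that the mean is $O(n^{-2})$ on $\mathcal A$. The same holds for the term that involves only $\tilde\xi$.

The remaining term has mean $E\{\xi(\beta^\top x)\tilde\xi(\tilde\beta^\top x)F(m,d)\}$, where
$$F=\bar w_0(\beta^\top x)\bar w_0(\tilde\beta^\top x)\,E\{(e-\delta_\beta)(e-\delta_{\tilde\beta})W\,|\,m,d\}/EW .$$
The argument for $\delta_b$ also applies with $\bar w_0$ in place of $g$. Since $Ee^2=1$, the function $F-\bar w_0(m)^2$ is small.

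Expand this function as $\sum_{j,k}c_{jk}h_j(m)h_k(d)$. The bounds on derivatives in $m$ give $|c_{jk}|\le C_lr(1+j)^{-l-2}$. The bound on $\partial_d^{k_0}$ shows that the terms with $k\ge k_0$ have total $L^2$ norm $O(r^{k_0})$. They contribute $O(n^{-2})$, because $\int\xi^4\phi$ and $\int\tilde\xi^4\phi$ are at most one. The terms with $k<k_0$ contribute at most $\mathcal R/n$. Finally, $\bar w_0(m)^2$ contributes $B_0(w_0^2)/n$. $\Box$

**LEMMA 6.** *Let $\mathcal G$ be as in Lemma 4 in case (b), and the whole sample space in case (a). Then*
$$\limsup E_0(\mathcal L^21_{\mathcal G})\le\exp\Big(u^2|\Omega|\int w_0^4\Big).$$

*Proof of Lemma 6.* Given $\beta$ alone, the observations are i.i.d. from the null model. Hence $E\prod_i\ell_i^4\le e^{Cn\rho^2}$. In case (b), Hölder's inequality and Lemma 4 show that pairs with $\|\beta-\tilde\beta\|^2<2\tau(1-4\eta)$ contribute at most $C\exp(Cn\rho^2-cp\eta^2)$ to (A.8). By (A.6), this tends to zero.

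For all remaining pairs, and in case (a),
$$(\omega+\tilde\omega)^2\sin^2\theta\ge\frac\tau2(\omega+\tilde\omega)^2-o(1)\qquad(|\omega|,|\tilde\omega|\le N). \tag{A.9}$$
Fix such a pair and drop $1_{\mathcal G}$. The factors $\ell_i\tilde\ell_i$ are nonnegative, so Lemma 5 lets us integrate them out one at a time. This gives
$$E\Big(\prod_i\ell_i\tilde\ell_i\,\Big|\,\beta,\tilde\beta\Big)\le\frac{e^{C/n}}{P(\mathcal A)^2}\,E\exp\{B_0(w_0^2)+\mathcal R\}, \tag{A.10}$$
where $\xi,\tilde\xi$ on the right are independent, unconditioned Gaussian processes.

A bilinear form $B$ in two independent standard Gaussian sequences, with singular values $\varsigma_j<1$, satisfies
$$EB^2=\sum_j\varsigma_j^2,\qquad Ee^B=\prod_j(1-\varsigma_j^2)^{-1/2}. \tag{A.11}$$
In the spectral representation of $\xi$ and $\tilde\xi$, the kernel of $B_k(f)$ has modulus
$$n\sqrt{v_*(\omega)v_*(\tilde\omega)}\,|\hat f(t\cos\theta)|\,\frac{|x|^ke^{-x^2/2}}{\sqrt{k!}},\qquad t=\omega-\tilde\omega,\quad x=(\omega+\tilde\omega)\sin\theta .$$

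Put $A(\omega)=nv_*(\omega)e^{-\tau\omega^2}$. By (2.3), (2.4), Lemma 1 and $\eta\Lambda\to0$,
$$\|A\|_2^2\le u^2|\Omega|/\pi+o(1),\qquad \|A\|_\infty\to0.$$
For $k=0$, (A.9) bounds the kernel by
$$(1+o(1))\sqrt{A(\omega)A(\tilde\omega)}\,|\hat f(t\cos\theta)|\,e^{\tau t^2/4}. \tag{A.12}$$
For $1\le k<k_0$, the same bound holds with an extra factor $C(\log n)^{k/2}$. This follows from $x^{2k}/k!\le(\log n)^ke^{x^2/\log n}$ and $\Lambda\le C\log n$.

The factor $e^{\tau t^2/4}$ is $1+o(1)$ for $|t|\le\sqrt N$ and at most $n^C$ for $|t|\le2N$. On $|t|\le2N$ it is therefore at most $C(1+|t|)^l$ for a fixed integer $l$. We use this $l$ in Lemma 5.

Apply the Cauchy–Schwarz inequality, Young's inequality and dominated convergence to (A.12). They show that $B_0(w_0^2)$ has operator norm $O(\|A\|_\infty)=o(1)$ and that
$$EB_0(w_0^2)^2\le2\pi\|A\|_2^2\int w_0^4+o(1)\le2u^2|\Omega|\int w_0^4+o(1).$$
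Since $(h_j\phi)'=-\sqrt{j+1}\,h_{j+1}\phi$, the kernel bounds also give
$$EB_k(h_j\phi)^2\le C(\log n)^k(1+j)^l.$$
Thus $\mathcal R/\eta$ is a convex combination of absolute values of bilinear forms whose variances tend to zero uniformly. By (A.11) and Jensen's inequality, $Ee^{\mathcal R/\eta}\le3$.

Apply Hölder's inequality to (A.10) with exponents $1/(1-\eta)$ and $1/\eta$, and then use (A.11). The result is $\exp(u^2|\Omega|\int w_0^4)+o(1)$, uniformly over the remaining pairs. $\Box$

*Proof of Theorem 3.* The function $\Pi_n(\rho)$ is nondecreasing and lies in $[\alpha,1]$, while $u_n$ increases continuously from $0$ to $\infty$ with $\rho$. It therefore suffices to treat $u_n\to u\in(0,\infty)$. Apply Theorems 1 and 2 at a level slightly below $\alpha$, with $c_w$ close to one. This gives $\liminf\Pi_n\ge\Phi(u-z_\alpha)$.

For the converse, let $f(x)=\min(e^{ux-u^2/2},R)$. Theorem 2 holds at every level, so $\liminf E_1f(D_n)\ge Ef(G+c_wu)$. Together with Theorem 1 and Lemmas 4 and 6, this gives
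$$\limsup E_0\{\mathcal L1_{\mathcal G}-f(D_n)\}^2\le e^{u^2|\Omega|\int w_0^4}-2Ef(G+c_wu)+Ef(G)^2 .$$
Given $\delta>0$, choose $c_w$ and $|\Omega|\int w_0^4$ close to one and $R$ large. The right side is then below $\delta^2$.

Any test with $E_0\varphi\le\alpha+o(1)$ now satisfies
$$\begin{aligned}
E_1\varphi&\le E_0\{f(D_n)\varphi\}+\delta+o(1)\\
&\le\alpha f(z_\alpha)+E_0\{f(D_n)-f(z_\alpha)\}_++\delta+o(1)\\
&=E\{f(G)1(G>z_\alpha)\}+\delta+o(1)\\
&\le\Phi(u-z_\alpha)+\delta+o(1).
\end{aligned}$$
This proves (i).

For (ii), we first check that $n\rho^4\asymp nN^{-4s}\to0$. If $\Lambda$ is bounded, this follows from (A.2). If $\Lambda\to\infty$, it follows from $nN^{-4s}=n(\tau/\Lambda)^{2s}$ and $p\le n^{1-1/(2s)}$.

The squared Hellinger distance between (A.7) and $N(\Delta(Z),1)$ is at most $C\Delta(Z)^4+O(n^{-2})$. The prior mean of $\int\Delta^4\phi$ is $O(\rho^4)$. Replacing (A.7) by $N(\Delta(Z),1)$ therefore changes $P_1$ by $o(1)$ in total variation. Since $P_0$ already has Gaussian errors, the bound on power carries over. Theorems 1 and 2 apply to this smaller model, so the bound is attained. $\Box$

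*Proof of Corollary 1.* With $u_n=u$ and $N^2=\Lambda/\tau$, relation (A.2) becomes
$$\frac{e^{2\Lambda}\Lambda^{(4s+1)/2}}{1+\Lambda}\asymp(p/p_*)^{(4s+1)/2}.$$

In case (i), $\Lambda\to0$. At $\Lambda=0$,
$$I_0=\frac{4s}{2s+1},\qquad I_1=\frac{I_0}{4s+1},\qquad I_2=4sI_1 .$$
Substitution in (2.1) and (2.2) gives $\rho_n^*\sim\rho_n^{(1)}$.

For (ii), rescale $\omega$ by $n^{2/(4s+1)}$ in (2.3). Then $u_n$ becomes a fixed function of $\rho n^{2s/(4s+1)}$ and $p/p_*$, which is continuous by (2.1) and (2.2). It increases strictly in the first argument. It decreases strictly in the second, because the minimum in (2.3) is attained and the weight decreases strictly with $\tau$ for $\omega\ne0$. This proves (ii).

In case (iii), $\Lambda\sim\frac{4s+1}4\log(p/p_*)$ and $I_1/I_0\to1$. By (2.1), $\rho_n^*\sim L(\tau/\Lambda)^{s/2}$, which is the stated formula. Its ratio to $\rho_n^{(1)}$ has order $\{(p/p_*)/\log(p/p_*)\}^{s/2}$ and so diverges. $\Box$
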